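# Deconvolving densities of unknown support and tail decay from a partially known error distribution

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In density deconvolution, the density $f$ of unobserved random variables $X_1,\ldots,X_n$ is to be recovered from the data $Y_j=X_j+\varepsilon_j$. The errors $\varepsilon_j$ have density $g$, and all $X_j$ and $\varepsilon_j$ are independent. The classical theory (Carroll & Hall (1988), Stefanski & Carroll (1990), Fan (1991)) divides by the Fourier transform $g^{ft}$, which must therefore be known and non-zero on the whole line. In that setting, Butucea & Tsybakov (2008) found exact minimax constants for supersmooth $f$ and $g$.

Meister (2007) showed that knowledge of $g^{ft}$ on an interval $[-\nu,\nu]$ suffices if $f$ lives on $[-S_n,S_n]$. For Sobolev smoothness $\beta$ and $S_n\asymp(\ln n)^\delta$, $0\le\delta<1$, his estimator has mean integrated squared error (MISE) of order $(\ln n)^{-2\beta(1-\delta)}(\ln\ln n)^{2\beta}$. The estimator needs $S_n$ up to a constant factor. The rate is proved optimal for $\beta>(\delta+1/2)/(1-\delta)$ and large Sobolev radius. He also noted that the upper bound extends to tails $\exp(-d|x|^{1/\delta})$.

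Gassiat, Le Corff & Lehéricy (2022) carried the method over to a different, multivariate model with unknown noise. For tails $\exp(-d|x|^\alpha)$, $\alpha>2$, they obtain the rate $(\ln n/\ln\ln n)^{-2\beta(1-1/\alpha)}$, adaptively in $\alpha$, while a scale parameter of the tails still enters the estimator. Related deterministic estimates concern Fourier extrapolation (Batenkov, Demanet & Mhaskar (2019), Isaev & Novikov (2020)) and quantitative quasianalyticity (Nazarov, Sodin & Volberg (2004), Koehler & Wu (2025)). To our knowledge, these works do not give the exact minimax risk, even for compact support.

In this note we treat Meister's model under a general bound $P(|X|>x)\le e^{-Q(x)}$. The monotone function $Q$ is zero near the origin and otherwise arbitrary. It may take the value $\infty$ and may depend on $n$. We assume that $|g^{ft}|\ge\mu$ on $[-\nu,\nu]$ for some $\mu\in(0,1)$, and that the Sobolev bound $C$ stays above the smallest value $C_\beta(Q)$ compatible with the tail bound. For every $\beta>0$ we prove the following.

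- Uniformly consistent estimation is possible if and only if $\int_0^\infty\min\{Q(x),\ln n\}\,x^{-2}dx\to\infty$. For compact supports, this means $S_n=o(\ln n)$.
- In that case the minimax MISE equals $(1+o(1))(2\pi)^{-1}(C-C_\beta(Q))\,\omega_n^{-2\beta}$. Here $\omega_n$ is the value of an extremal problem for subharmonic functions, which we evaluate for compact supports and several types of tails.
- A single estimator attains this risk, including the constant, on all these classes. It uses no information on the support, the tails or the smoothness of $f$.

Several of our tools are borrowed. The qualitative role of $\int Q(x)x^{-2}dx$ is known from the gap theorems of Levinson and Beurling (Koosis (1988), Chapter VII); see Mitkovski & Poltoratski (2015) for the determinacy of positive measures. Extremal sub- and superharmonic functions are used to build entire functions in Koosis (1994). Dividing a Cauchy transform by an entire function is a standard step in weighted approximation (Koosis (1988), Chapter VI). The estimator is an instance of the residual method of regularization theory (Engl, Hanke & Neubauer (1996)), and positivity is exploited in a similar spirit for moment estimators by Wu & Yang (2020).

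## 2. Methodology

We write $h^{ft}(t)=\int e^{itx}h(x)dx$, denote the $L_2(\mathbb R)$-norm by $\|\cdot\|$, and put $\|h\|_\beta^2=\int|h^{ft}(t)|^2(1+t^2)^\beta dt$. As in Meister (2007), $g^{ft}$ is known on $[-\nu,\nu]$ only, and $g$ belongs to

$$\mathcal G_{\mu,\nu}=\{g\text{ density}:\ |g^{ft}(t)|\ge\mu\ \text{ for }|t|\le\nu\}.\tag{1}$$

Fix $r>0$. Let $\mathcal Q_r$ be the set of non-decreasing, right-continuous functions $Q:[0,\infty)\to[0,\infty]$ which vanish on $[0,r)$. For $Q\in\mathcal Q_r$, define

$$\mathcal T_Q=\Big\{f\text{ density}:\int_{|s|>x}f(s)ds\le e^{-Q(x)}\ \ \forall x\ge0\Big\},\qquad \mathcal F_{Q;C,\beta}=\{f\in\mathcal T_Q:\|f\|_\beta^2\le C\},\tag{2}$$

and let $C_\beta(Q)=\inf\{\|f\|_\beta^2:f\in\mathcal T_Q\}$. Meister's class $\mathcal F_{S;C,\beta}$ arises when $Q=0$ on $[0,S)$ and $Q=\infty$ on $[S,\infty)$.

On $[-\nu,\nu]$, the function $\hat\Psi_n(t)=n^{-1}\sum_{j}\exp(itY_j)/g^{ft}(t)$ is an unbiased estimator of $f^{ft}(t)$. The non-negative functions which fit it form the closed convex set

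$$\mathcal C_n=\Big\{p\in L_2(\mathbb R):\ p\ge0,\ \ \|p\|^2\le n,\ \ \int_{-\nu}^{\nu}|p^{ft}(t)-\hat\Psi_n(t)|^2dt\le\frac{(\ln n)^2}{n}\Big\}.$$

Our estimator is

$$\hat f_n=\operatorname*{arg\,min}_{p\in\mathcal C_n}\|p\|,\tag{3}$$

with $\hat f_n=0$ if $\mathcal C_n$ is empty. The minimizer is unique. It is measurable, being a limit of penalized minimizers which depend continuously on the data.

No support or tail constraint appears in (3). None is needed, because a non-negative function whose Fourier transform is close to $f^{ft}$ on $[-\nu,\nu]$ inherits enough of the decay of $f$ (Lemma 2). Moreover, (3) commutes with translations, so the centre of the classes (2) may be unknown as well.

Next we define the frequency up to which $f^{ft}$ can be recovered. For $n\ge2$, put

$$L=\tfrac12\ln n,\qquad V(x)=\min\{Q(|x|),L\},\qquad I_n(Q)=\int_0^\infty\frac{V(x)}{x^2}dx .$$

Let $\mathcal U_n(Q)$ be the set of subharmonic functions $u$ on $\mathbb C$ with

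$$u(x)\le V(x)\quad(x\in\mathbb R),\qquad u(z)\le L+\nu|\operatorname{Im}z|\quad(z\in\mathbb C).\tag{4}$$

The *effective bandwidth* is

$$\omega_n(Q)=\sup\{u(iy)/y:\ u\in\mathcal U_n(Q),\ y>0\}.\tag{5}$$

The model for $u$ is $\ln|B|$, where $B$ has its spectrum in $[-\nu,\nu]$, so that $EB(X)$ can be estimated. The bound $|B|\le\sqrt n$ controls the variance, and $|B|\le e^Q$ reflects the tails. Then (5) measures how fast such a $B$ can oscillate near the origin.

## 3. Asymptotic properties

We write $\mathrm{MISE}_n(g,f)=E\|\hat f_n-f\|^2$. Part (a) of the first theorem bounds the risk over the classes (1) and (2). Part (b) is an inequality for individual densities which requires no smoothness.

**Theorem 1** *Let $\mu,\nu,r>0$, and let $\hat f_n$ be estimator (3).*

*(a) Let $\beta,C>0$ and $Q_n\in\mathcal Q_r$ satisfy $\limsup_nC_\beta(Q_n)<C$ and $I_n(Q_n)\to\infty$. Then*

$$\sup_{g\in\mathcal G_{\mu,\nu}}\ \sup_{f\in\mathcal F_{Q_n;C,\beta}}\mathrm{MISE}_n(g,f)\ \le\ (1+o(1))\,\frac{C-C_\beta(Q_n)}{2\pi}\ \omega_n(Q_n)^{-2\beta}.$$

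*(b) For each $\theta\in(0,1)$ there is $K=K(\theta,\mu,\nu,r)$ such that, for all $n\ge K$, $Q\in\mathcal Q_r$, $g\in\mathcal G_{\mu,\nu}$ and $f\in\mathcal T_Q$ with $\|f\|^2\le n$,*

$$\mathrm{MISE}_n(g,f)\ \le\ \frac1{2\pi}\int_{|t|>\theta\omega_n(Q)}|f^{ft}(t)|^2dt+K(1+\|f\|)\,e^{-\omega_n(Q)/K}.$$

*In particular, $\mathrm{MISE}_n(g,f)\to0$ for every square-integrable density $f$ with $\int_1^\infty x^{-2}\ln\{1/P(|X|>x)\}dx=\infty$.*

In (b), one may take for $Q$ the tail of $f$ itself. So estimator (3) does almost as well as a noise-free spectral cut-off at the effective bandwidth of the true density. The following proposition locates that bandwidth up to a logarithmic factor. It also shows that its leading term does not depend on $\nu$.

**Proposition 1** *Let $Q\in\mathcal Q_r$ and $\omega=\omega_n(Q)$. Then $\omega\ge\nu$, and the following statements hold.*

*(a) We have*
$$\frac{I_n(Q)}{\ln(2\omega/\nu)}\le\omega\le\nu+\frac2\pi I_n(Q).$$
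*Hence $\omega_n(Q_n)\to\infty$ if and only if $I_n(Q_n)\to\infty$.*

*(b) If $\omega_1$ is defined by (5) with $\nu_1>\nu$ in place of $\nu$, then*
$$1\le\frac{\omega_1}{\omega}\le1+\frac{2(\nu_1/\nu-1)}{2+\ln(\omega/\nu)}.$$

We turn to the lower bound. It holds for one fixed error density, even if that density is completely known.

**Theorem 2** *Let $\mu\in(0,1)$ and $\nu,r>0$. There is $g_0\in\mathcal G_{\mu,\nu}$ with the following property. Let $\beta,C>0$ and $Q_n\in\mathcal Q_r$ satisfy $\limsup_nC_\beta(Q_n)<C$, and put*
$$R_n=\inf_{\tilde f_n}\ \sup_{f\in\mathcal F_{Q_n;C,\beta}}E_{g_0,f}\|\tilde f_n-f\|^2,$$
*where the estimators $\tilde f_n$ may depend on $g_0,Q_n,C,\beta$. If $I_n(Q_n)\to\infty$, then*
$$R_n\ \ge\ (1+o(1))\,\frac{C-C_\beta(Q_n)}{2\pi}\ \omega_n(Q_n)^{-2\beta}.$$
*Otherwise, $R_n$ does not tend to zero.*

Thus estimator (3) is asymptotically minimax, and its ignorance of $Q_n$, $C$ and $\beta$ costs nothing, not even a constant factor. Optimality refers to the class $\mathcal G_{\mu,\nu}$; a particular, fully known $g$ may permit faster rates. Also, (2) treats both tails alike, and we make no claim about one-sided restrictions.

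## 4. Examples

We now evaluate $\omega_n$ in four cases. For $\alpha\ge1$, let $\gamma_\alpha=\int_0^1v^{\alpha-1}(1-v^2)^{-1/2}dv$, so that $\gamma_1=\pi/2$ and $\gamma_2=1$.

**Corollary 1** *Let $\mu\in(0,1)$, $Q_n\in\mathcal Q_r$ and $\limsup_nC_\beta(Q_n)<C$. In each case below, the minimax MISE over $\mathcal G_{\mu,\nu}\times\mathcal F_{Q_n;C,\beta}$ and the maximal MISE of estimator (3) are both equivalent to $(2\pi)^{-1}(C-C_\beta(Q_n))\,\omega_n^{-2\beta}$. In (b)–(d), $Q_n=Q$ is fixed, $d>0$, and the assumption on $Q$ refers to $x\to\infty$.*

*(a) For the support constraint $[-S_n,S_n]$ with $r\le S_n=o(\ln n)$,*
$$\omega_n\sim\frac{\ln n}{2S_n\ln(S_n^{-1}\ln n)}.$$

*(b) If $Q(x)\sim dx^\alpha$ with $\alpha>1$, then*
$$\omega_n\sim\frac{\alpha}{\alpha-1}\Big(\frac d{\gamma_\alpha}\Big)^{1/\alpha}m_n^{1-1/\alpha},\qquad m_n=\frac{\alpha}{2(\alpha-1)}\cdot\frac{\ln n}{\ln\ln n}.$$

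*(c) If $Q(x)\sim dx$, then $\omega_n\sim(2d/\pi)\ln\ln n$.*

*(d) If $Q(x)\sim dx/\ln x$, then $\omega_n\sim(2d/\pi)\ln\ln\ln n$.*

Case (a) contains the rate statements of Theorems 1(a) and 2 in Meister (2007). For $S_n\sim S(\ln n)^\delta$ with $0<\delta<1$, we have $C_\beta(Q_n)\to0$. So for all $\beta,C>0$ the minimax risk is equivalent to

$$\frac{C}{2\pi}\Big(\frac{2(1-\delta)\,S\,\ln\ln n}{(\ln n)^{1-\delta}}\Big)^{2\beta}.$$

The restriction $S_n=o(\ln n)$ cannot be weakened, because $I_n=\ln n/(2S_n)$.

Case (b) with $\alpha=1/\delta$ shows that Meister's bound for tails $\exp(-d|x|^{1/\delta})$ exceeds the true rate by the factor $(\ln\ln n)^{2\beta\delta}$. For Gaussian tails, $\omega_n\sim2(d\ln n/\ln\ln n)^{1/2}$. In cases (c) and (d), $f^{ft}$ need not be entire, and in (d) it need not be analytic at the origin, so Taylor extrapolation is not available. For $Q(x)\sim x/(\ln x)^2$, no estimator is uniformly consistent.

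## 5. Lemmas and Proofs

Throughout, $z=x+iy$, $\omega=\omega_n(Q)$ and $\operatorname{sinc}z=\sin z/z$. The letters $K,c$ denote positive constants whose values may change. They may depend on fixed parameters such as $\theta,\mu,\nu,r$, but not on $n$, $Q$, $f$ or $g$. For standard facts on subharmonic functions we refer to Ransford (1995).

**Lemma 1** *The function $U=\sup\{u:u\in\mathcal U_n(Q)\}$ belongs to $\mathcal U_n(Q)$. It is continuous, non-negative, even in $x$ and in $y$, non-decreasing in $|x|$, and zero on $[-r,r]$. For $y>0$ and $\theta\in(0,1)$,*

$$U(x+iy)=\nu y+\frac y\pi\int\frac{U(s)\,ds}{(s-x)^2+y^2},\qquad \omega=\lim_{y\downarrow0}\frac{U(iy)}y=\nu+\frac1\pi\int\frac{U(s)}{s^2}ds,\tag{6}$$

$$U(x+iy)\ge\frac{\omega y}{1+y^2/r^2},\qquad U(\theta x+iy)\le U(x)+\frac{\omega y}{(1-\theta)^2}.\tag{7}$$

*Moreover, there is a continuous non-decreasing $N$, with $N(s)=O(s)$ at $0$ and at $\infty$, such that*

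$$U(z)=\int_0^\infty\ln|1-z^2/s^2|\,dN(s).\tag{8}$$

**Proof of Lemma 1:** Write $P$ for the Poisson integral in either half-plane. Every $u\in\mathcal U_n(Q)$ satisfies $u\le\nu|y|+P[V]$ off the real line, and $V$ is upper semicontinuous. Hence the upper regularization of $U$, which is subharmonic, satisfies (4) and so equals $U$.

Since $\nu|y|\in\mathcal U_n(Q)$, we have $U\ge0$, and hence $U=0$ on $(-r,r)$. Evenness follows from the symmetry of (4). Replacing $U$ off the real line by $\nu|y|+P[U]\ge U$ yields another member of $\mathcal U_n(Q)$. This proves the first formula in (6), and the second follows by monotone convergence.

For $a>0$, define $\tilde U(z)=\max\{U(z),U(2a-\bar z)\}$ if $x\ge a$, and $\tilde U=U$ otherwise. We have $\tilde U\ge U$, with equality on the line $x=a$, so $\tilde U$ is subharmonic. It satisfies (4) because $|2a-x|\le x$ for $x\ge a$. Thus $\tilde U=U$ for every $a>0$, which is the monotonicity in $|x|$.

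An interval is non-thin at its endpoints (Ransford (1995), Theorem 3.8.3). So the monotone function $U|_{[0,\infty)}$ has no jumps, and by (6), $U$ is continuous on $\mathbb C$.

The first bound in (7) follows from $U(x+iy)\ge U(iy)$ and from $s^2+y^2\le s^2(1+y^2/r^2)$ for $|s|\ge r$. For the second, split the Poisson integral. On $|s|\le|x|$ we have $U(s)\le U(x)$, and on $|s|>|x|$ we have $|s-\theta x|\ge(1-\theta)|s|$.

Finally, the Riesz measure of $U$ is even, lives on $\mathbb R$ and has no atoms. Let $N(s)$ be the mass of $(0,s]$. Since $0\le U(z)=O(|z|)$ at $0$ and at $\infty$, Jensen's formula gives $N(s)=O(s)$. By Hadamard's representation (Hayman & Kennedy (1976), Section 4.2), the two sides of (8) differ by an affine function. That function is even and vanishes at $0$, so it is zero. ■

In particular,

$$\nu\le\omega\le\nu+\tfrac2\pi I_n(Q)\le\nu+2L/(\pi r).\tag{9}$$

The next lemma is the key to adaptation. It puts no tail condition on the competitor $p$.

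**Lemma 2** *Let $\theta\in(0,1)$, $f\in\mathcal T_Q\cap L_2(\mathbb R)$, $0\le p\in L_2(\mathbb R)$ and $h=p-f$. If $\int_{-\nu}^\nu|h^{ft}|^2\le e^{-2\theta L}$, then*
$$\int_{|t|\le\theta^4\omega}|h^{ft}(t)|^2dt\le Ke^{-\omega/K},\qquad K=K(\theta,\nu,r).$$

**Proof of Lemma 2:** Put $v(z)=\theta U(\theta z)$ and $y_0=r(1/\theta-1)^{1/2}$. By (7), for all real $x$,

$$v(x+iy_0)\ge\theta^3\omega y_0,\qquad v(x+i/\omega)\le\theta V(x)+K.\tag{10}$$

We first replace $v$ by the logarithm of an entire function. By scaling, $v$ has a representation (8) with a function $N_v$. Let $s_j=\min\{s:N_v(s)=2j\}$ and
$$B(z)=\prod_{j\ge1}(1-z^2/s_j^2)^2 .$$
Then $B\ge0$ on $\mathbb R$, and $|B(x+iy)|$ increases with $|y|$. Put $\Delta=N_v-2\lfloor N_v/2\rfloor\in[0,2)$. For $y>0$, integration by parts gives

$$\ln|B(z)|-v(z)=\operatorname{Re}\int_0^\infty\Delta(s)\Big(\frac1{s-z}+\frac1{s+z}-\frac2s\Big)ds .$$

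The gradient of this function is at most $2\int_{\mathbb R}|s-z|^{-2}ds=2\pi/y$ in modulus. So the function is $2\pi$-Lipschitz in the hyperbolic metric, and for $z,w$ in the upper half-plane,

$$\Big|\frac{B(z)}{B(w)}\Big|\le e^{v(z)-v(w)}\Big(2+\frac{|z-w|^2}{\operatorname{Im}z\,\operatorname{Im}w}\Big)^{2\pi}.\tag{11}$$

As $v\le L+\theta^2\nu|y|$, it follows that $B$ has exponential type at most $\theta^2\nu$.

For $w=\xi+iy_0$ with $\xi\in\mathbb R$, define
$$B_w(z)=\frac{B(z)}{|B(w)|}\operatorname{sinc}^{16}\big((1-\theta^2)\nu(z-\xi)/16\big).$$
This function has type at most $\nu$, and $|B_w(w)|\ge1$. Use $B(x)\le|B(x+i/\omega)|$ together with (10), (11) and $4\pi<13$. This gives

$$0\le B_w(x)\le M\,e^{\theta V(x)}(1+|x-\xi|)^{-3},\qquad M=K\omega^7e^{-\theta^3\omega y_0}.\tag{12}$$

Now split $h=h_0+h_1$, where $h_0^{ft}$ is the restriction of $h^{ft}$ to $[-\nu,\nu]$. Both parts are real, and $\|h_0\|\le e^{-\theta L}$. By the Paley–Wiener theorem, $h_1$ is orthogonal to all square-integrable entire functions of type at most $\nu$. We apply this twice.

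First, $\int B_wh_1=0$. Since $p\ge0$, the negative part of $h_1$ is at most $f+|h_0|$. Hence

$$\int B_w|h_1|\le2\int B_w\,(f+|h_0|).\tag{13}$$

Second, $h_1$ is orthogonal to $(B_w(x)-B_w(w))/(x-w)$. So the Cauchy transform $G(w)=\int h_1(x)(x-w)^{-1}dx$ satisfies
$$B_w(w)G(w)=\int B_w(x)h_1(x)(x-w)^{-1}dx .$$
With (12) and (13), we obtain

$$|G(\xi+iy_0)|\le\frac{2M}{y_0}\int(1+|x-\xi|)^{-3}e^{\theta V(x)}\big(f(x)+|h_0(x)|\big)dx .$$

Let $\bar F(x)=P(|X|>x)$. Then $\bar F(|X|)$ is uniformly distributed and $e^{V(x)}\le1/\bar F(|x|)$, so $\int e^{\theta V}f\le1/(1-\theta)$. Also, $\|e^{\theta V}h_0\|\le1$. Young's inequality therefore gives $\|G(\cdot+iy_0)\|\le KM$.

On the other hand, $G(w)=i\int_0^\infty h_1^{ft}(-t)e^{itw}dt$. By Plancherel's identity,
$$\int_\nu^\infty|h^{ft}(t)|^2e^{-2ty_0}dt\le KM^2 .$$
So the frequencies $\nu<|t|\le\theta^4\omega$ contribute at most $K\omega^{14}e^{-2\theta^3(1-\theta)\omega y_0}$. The frequencies $|t|\le\nu$ contribute at most $e^{-2\theta L}$, which is bounded by $Ke^{-\omega/K}$ in view of (9). ■

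The proofs of both theorems use the following smoothing operation. Given $\theta\in(0,1)$, put $\rho=(1-\theta)r/2$, and fix an even $C^\infty$ density $\kappa$ supported on $[-\rho,\rho]$. Let $f_\theta$ be the density of $\theta X+\xi$, where $X\sim f$ and $\xi\sim\kappa$ are independent. For $x\ge r$, the inequality $|\theta X+\xi|>x$ forces $|X|>x$. Hence

$$f\in\mathcal T_Q\ \Longrightarrow\ f_\theta\in\mathcal T_Q,\qquad f_\theta^{ft}(t)=f^{ft}(\theta t)\,\kappa^{ft}(t).\tag{14}$$

**Proof of Theorem 1:** We start with (b). Let $Z$ be the $L_2([-\nu,\nu])$-distance between $\hat\Psi_n$ and $f^{ft}$. We have $EZ^2\le2\nu/(\mu^2n)$, and changing one observation changes $Z$ by at most $2\sqrt{2\nu}/(\mu n)$. The bounded differences inequality (McDiarmid (1989)) gives
$$P(Z>n^{-1/2}\ln n)\le\exp\{-c(\ln n)^2\},\qquad n\ge K .$$
The loss never exceeds $4n$. So this event contributes at most $K/n$ to the risk, and $K/n\le Ke^{-\omega/K}$ by (9).

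On the complementary event, $f\in\mathcal C_n$. Put $h=\hat f_n-f$. As $\hat f_n$ is the projection of $0$ onto $\mathcal C_n$, we have $\langle\hat f_n,h\rangle\le0$. Let $\Pi$ be the orthogonal projection onto the frequencies $|t|\le\theta^4\omega$. Then

$$\|h\|^2\le-\langle f,h\rangle\le\|f\|\,\|\Pi h\|+\tfrac12\|f-\Pi f\|^2+\tfrac12\|h\|^2,$$

that is, $\|h\|^2\le\|f-\Pi f\|^2+2\|f\|\,\|\Pi h\|$.

For $n\ge K$ we have $\int_{-\nu}^\nu|h^{ft}|^2\le4(\ln n)^2/n\le e^{-2\theta L}$, so Lemma 2 bounds $\|\Pi h\|$. Renaming $\theta^4$ as $\theta$ proves the inequality in (b). For the last claim, take $r=1$ and $Q(x)=\ln\{1/P(|X|>x)\}$ for $x\ge1$. Then $I_n(Q)\to\infty$, and Proposition 1(a) applies.

For (a), write $\omega=\omega_n(Q_n)$, which tends to infinity by Proposition 1(a). Let $f\in\mathcal F_{Q_n;C,\beta}$. By (14),

$$C_\beta(Q_n)\le\|f_\theta\|_\beta^2\le\theta^{-2\beta-1}\int_{|t|\le\theta\omega}|f^{ft}|^2(1+t^2)^\beta dt+\int_{|t|>\omega}|\kappa^{ft}|^2(1+t^2)^\beta dt .$$

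The last term tends to zero and does not involve $f$. Therefore, uniformly in $f$,

$$\int_{|t|>\theta\omega}|f^{ft}|^2dt\le(\theta\omega)^{-2\beta}\big(C-\theta^{2\beta+1}C_\beta(Q_n)+o(1)\big).$$

We insert this into (b), note that $\|f\|^2\le C$, and let $\theta\uparrow1$. ■

To estimate $\omega$, we use mixtures of Green functions, as is customary in weighted potential theory (Saff & Totik (1997)). Let $\ell(z)=\ln|z+\sqrt{z^2-1}|$ be the Green function of $\mathbb C\setminus[-1,1]$. It satisfies $\ln|z|\le\ell(z)\le|z|$, and $\ell(x)=\operatorname{arcosh}\max\{|x|,1\}$ on the real line.

**Lemma 3** *Let $\sigma$ be a measure on $(0,\infty)$ with finite mass $m$ and $\Omega=\int s^{-1}d\sigma(s)<\infty$.*

*(a) If $\Omega>\nu$ and $\int\min\{\ell(x/s),\ln(2\Omega/\nu)\}\,d\sigma(s)\le V(x)$ for all $x\ge0$, then $\omega\ge\Omega$.*

*(b) If $\sigma$ lives on $(0,a]$, if $\int\ell(x/s)\,d\sigma(s)\ge Q(x)$ for $0\le x<a$, and if $m\ln\{m/(e\nu a)\}\ge L$, then $\omega\le\Omega$.*

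**Proof of Lemma 3:** (a) Put $\lambda=\Omega/\nu$. For $y\ge0$, define

$$u_\lambda(z)=\operatorname{Im}\int_0^z\frac1\lambda\Big(\frac{\lambda^2-\zeta^2}{1-\zeta^2}\Big)^{1/2}d\zeta,$$

where the integrand equals $1$ at the origin, and extend $u_\lambda$ evenly in $y$. On the real line, the integrand is purely imaginary for $1<|x|<\lambda$ and positive for $|x|<1$ and $|x|>\lambda$. Its real part is the normal derivative of $u_\lambda$, so $u_\lambda$ is subharmonic. Also,
$$0\le u_\lambda(x)\le\ell(\min\{|x|,\lambda\})\le\min\{\ell(x),\ln2\lambda\}.$$
The function $u_\lambda-|y|/\lambda$ is bounded and harmonic off the real line, so it lies between $0$ and $\ln2\lambda$.

Letting $x\to\infty$ in the hypothesis gives $m\ln2\lambda\le L$. Hence $u(z)=\int u_\lambda(z/s)d\sigma(s)$ satisfies (4). By Fatou's lemma, $\liminf_{y\downarrow0}u(iy)/y\ge\Omega$.

(b) The function $u(z)=\int\ell(z/s)d\sigma(s)$ is continuous, and it is harmonic off $[-a,a]$. We have $U\le u$ on $[-a,a]$. On the circle $|z|=m/\nu>a$,
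$$U\le L+m\le m\ln\{m/(\nu a)\}\le u .$$
The maximum principle gives $U(iy)\le u(iy)\le\Omega y$ for small $y>0$, and (6) completes the proof. ■

**Proof of Proposition 1:** (a) The upper bound and $\omega\ge\nu$ are contained in (9). The lower bound is trivial if $I_n(Q)\le\nu\ln2$. Otherwise, define $\Omega>\nu$ by $\Omega\ln(2\Omega/\nu)=I_n(Q)$. Since $\int_0^\infty s^{-1}dV(s)=I_n(Q)$ and $\ell(x/s)=0$ for $s\ge x$, Lemma 3(a) applies to $d\sigma=dV/\ln(2\Omega/\nu)$. It gives $\omega\ge\Omega$, which is the claim.

(b) Let $U_1\ge U$ be the extremal function for $\nu_1$. Put
$$W=U_1-U,\qquad D=\{x>0:W(x)>0\},\qquad \Gamma=\int_Dds/s .$$
For $x\in D$, choose $a$ with $U(x)<a<U_1(x)$. On a small disc about $x$ we have $U<a$, while $a<U_1\le V$ on its real diameter. The Poisson modification of $U$ in this disc thus satisfies (4), so $U$ is harmonic there. Consequently, the continuous function $W\ge0$ is subharmonic wherever it is positive, and hence on $\mathbb C$.

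We first show that

$$\Gamma\le\ln(\omega/\nu).\tag{15}$$

The function $\phi=U_y+iU_x$ is analytic for $y>0$, and $\operatorname{Re}\phi>0$ by (8). So $A=\arg\phi$ is bounded and harmonic. By Lemma 1, $A$ is odd in $x$ and non-negative for $x>0$. On $D$ we have $U_y=0$, so the boundary values of $A$ equal $\pi/2$ there, except at the isolated zeros of $\phi$. By (6), $\phi(iy)$ tends to $\omega$ as $y\downarrow0$ and to $\nu$ as $y\to\infty$. The Cauchy–Riemann equations and Poisson's formula now give

$$\ln\frac\omega\nu=\int_0^\infty A_x(iy)\,dy=\frac1\pi\int_0^\infty\!\!\int_0^\infty\frac{4sy\,A(s)}{(s^2+y^2)^2}\,ds\,dy=\frac2\pi\int_0^\infty\frac{A(s)}s\,ds\ge\Gamma .$$

Next we use Carleman's method (see Hayman (1989), Chapter 8). Let $H(\tau)^2=\int_0^{2\pi}W(e^{\tau+i\varphi})^2d\varphi$. Put $b(\tau)=0$ if $e^\tau\in D$, and $b(\tau)=1$ otherwise. By (6), $H$ is positive, and
$$e^{-\tau}H(\tau)\to\sqrt\pi(\omega_1-\omega)\quad(\tau\to-\infty),\qquad e^{-\tau}H(\tau)\to\sqrt\pi(\nu_1-\nu)\quad(\tau\to\infty).$$

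We claim that $H''\ge bH$ in the sense of distributions. If $W$ is smooth, subharmonicity gives
$$HH''+H'^2\ge\int W_\tau^2\,d\varphi+\int W_\varphi^2\,d\varphi\ge H'^2+bH^2 .$$
The last step uses the Cauchy–Schwarz inequality and, when $W(\pm e^\tau)=0$, Wirtinger's inequality on both half-circles. In general, apply this on compact $\tau$-intervals to fine mollifications of $(W-\epsilon)_+$, which still vanish at those points, and pass to the limit.

Let $H_0$ solve $H_0''=bH_0$ with $H_0(\tau)=e^\tau$ for $\tau\le\ln r$. The Wronskian $H'H_0-HH_0'$ is non-decreasing and vanishes at $-\infty$. So $H/H_0$ is non-decreasing, and

$$\omega_1-\omega\le(\nu_1-\nu)\,\sup_\tau\,e^\tau/H_0(\tau).\tag{16}$$

The function $q=H_0'/H_0$ satisfies $q'=b-q^2$ and $0<q\le1$. Thus $(1/q)'\le1-b$, and so $1/q\le1+\gamma$, where $\gamma(\tau)=\int_{-\infty}^\tau(1-b)\le\Gamma$. Since $\int_{-\infty}^\tau q'/(1+q)\le0$, we get

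$$\ln\frac{e^\tau}{H_0(\tau)}=\int_{-\infty}^\tau(1-q)=\int_{-\infty}^\tau\frac{q'+1-b}{1+q}\le\int_0^\Gamma\frac{1+\gamma}{2+\gamma}\,d\gamma=\Gamma-\ln(1+\Gamma/2).$$

The right side increases with $\Gamma$. Combining this with (15) and (16) proves (b). ■

For the lower bound, let $k(x)=(1-\cos\nu_0x)/(\pi\nu_0x^2)$ and
$$g_0(x)=\tfrac12\{k(x)+k(x-\pi/\nu_0)\}.$$
Then $|g_0^{ft}(t)|=(1-|t|/\nu_0)_+|\cos(\pi t/(2\nu_0))|$. We fix $\nu_0>\nu$ so large that $g_0\in\mathcal G_{\mu,\nu}$. The two summands have no common zero, and $g_0(x)\asymp(1+x^2)^{-1}$.

Let $\omega_1$ be the bandwidth (5) for $\nu_1=\nu_0+2$. With $\theta$ and $\rho$ as in (14), put

$$\psi(x)=\frac{e^{-Q(|x|+\rho)}}{2\pi(1+x^2)},\qquad (Th)(x)=(1+x^2)^{1/2}(h*g_0)(x).$$

Note that $\int\psi\le1/2$.

**Lemma 4** *There are $K,c>0$ such that, for every $t\ge\max\{K,\omega_1/\theta^2\}$, some real function $h_0$ satisfies*
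$$|h_0|\le\psi,\qquad \|Th_0\|\le n^{-1/2},\qquad |h_0^{ft}(t)|\ge c .$$

**Proof of Lemma 4:** Let $\Phi$ be the convex set of real, compactly supported functions $\varphi$ with $\|\varphi\|\le\sqrt n$. For $\varphi\in\Phi$, put
$$B_\varphi(x)=\int\varphi(s)(1+s^2)^{1/2}g_0(s-x)\,ds .$$
Then $\int hB_\varphi=\langle\varphi,Th\rangle$ whenever $|h|\le\psi$. Write $h=\psi a$, with $a$ in the weak-$*$ compact unit ball of $L_\infty$. The minimax theorem for bi-affine functions (Fan (1953)) gives

$$\max_{|h|\le\psi}\Big\{\int h(x)\cos(tx)\,dx-\sqrt n\,\|Th\|\Big\}=\inf_{\varphi\in\Phi}\int|\cos(tx)-B_\varphi(x)|\,\psi(x)\,dx .\tag{17}$$

It suffices to bound the right side from below by some $c>0$. In doing so, we may assume that $\int|B_\varphi|\psi\le2$.

The function $B_\varphi$ is entire of type at most $\nu_0$. By the Cauchy–Schwarz inequality, $|B_\varphi(x)|\le K\sqrt n(1+|x|)$. Hence $B=B_\varphi\operatorname{sinc}^2$ satisfies

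$$|B(z)|\le K\sqrt n\,e^{\nu_1|y|},\qquad\int_{-\rho}^\rho|B(x+s)|\,ds\le Ke^{Q(|x|+2\rho)} .$$

We have $Q(\theta|x|+2\rho)\le Q(|x|)$, since $\theta|x|+2\rho$ is at most $|x|$ if $|x|\ge r$, and less than $r$ otherwise. So, unless $B=0$, the subharmonic function
$$\ln\int_{-\rho}^\rho|B(\theta z+s)|\,ds-\ln K$$
satisfies (4) with $\nu_1$ in place of $\nu$. By (5), the function $F(z)=B(z)e^{itz}$ obeys

$$\int_{-\rho}^\rho|F(s+iy)|\,ds\le Ke^{(\omega_1/\theta-t)y}\le Ke^{-(1-\theta)ty},\qquad y>0 .$$

Let $\Lambda(s)=(\rho-|s|)_+$ and $J(y)=\int\Lambda(s)F(s+iy)\,ds$. Then $J(\infty)=0$ and $J'(y)=-i\int\Lambda'(s)F(s+iy)\,ds$. It follows that $|J(0)|\le K/t$.

On the other hand, as $t\to\infty$,
$$\int\Lambda(s)\operatorname{sinc}^2(s)\cos(ts)e^{its}ds\to\tfrac12\int\Lambda\operatorname{sinc}^2>0 .$$
Since $2\rho<r$, we have $\Lambda\operatorname{sinc}^2\le K\psi$. So this integral differs from $J(0)$ by at most $K\int|\cos(ts)-B_\varphi(s)|\psi(s)ds$. Thus (17) is at least $c$ for large $t$. ■

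**Proof of Theorem 2:** We take $Q=Q_n$ and consider large $n$. Fix $\epsilon>0$ with $2\epsilon<\liminf_n(C-C_\beta(Q_n))$. Choose $f^*\in\mathcal T_Q$ with $\|f^*\|_\beta^2\le C_\beta(Q)+\epsilon/2$, and define the density

$$f_0=(1-\eta)f^*_\theta+\eta\,\psi*\kappa+\eta\Big(1-\int\psi\Big)\kappa .$$

By (14), we have $|f_0^{ft}|\le|\kappa^{ft}|$ and $\|f_0\|_\beta\le\theta^{-\beta-1/2}\|f^*\|_\beta+\eta\|\kappa\|_\beta$. We take $\theta$ close to $1$ and then $\eta>0$ small, both independent of $n$, so that $\|f_0\|_\beta^2\le C_\beta(Q)+\epsilon$.

Let $t=t_n\to\infty$ be any sequence with $t\ge\omega_1/\theta^2$. Take $h_0$ from Lemma 4, and let $h$ be the convolution of $h_0$ with $\kappa(x)\sin(tx)$. Then

$$\int h=0,\qquad|h|\le\psi*\kappa,\qquad\|Th\|\le Kn^{-1/2},\qquad h^{ft}(s)=h_0^{ft}(s)\,\frac{\kappa^{ft}(s+t)-\kappa^{ft}(s-t)}{2i}.$$

Because $|h_0(x)|\le(1+x^2)^{-1}$, the functions $h_0^{ft}$ are uniformly equicontinuous. So $|h^{ft}|\ge c$ on an interval of fixed length about $t$, and $\|h\|\ge c$. The rapid decay of $\kappa^{ft}$ then gives

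$$\|h\|_\beta^2=(1+o(1))\,2\pi t^{2\beta}\|h\|^2.\tag{18}$$

Define $\lambda>0$ by $\lambda^2\|h\|_\beta^2=C-C_\beta(Q)-2\epsilon$. By (18), $\lambda=O(t^{-\beta})\to0$. We check that $f_\pm=f_0\pm\lambda h$ belong to $\mathcal F_{Q;C,\beta}$ for large $n$.

Once $\lambda\le\eta$, we have $f_\pm\ge\eta\kappa/2$, so $f_\pm$ are densities. For $x\ge r$,
$$\int_{|s|>x}\psi*\kappa\le\int_{|s|>x-\rho}\psi\le\tfrac12e^{-Q(x)}.$$
Hence $\int_{|s|>x}f_\pm\le\{1-\eta+(\eta+\lambda)/2\}e^{-Q(x)}\le e^{-Q(x)}$. Finally, the cross term in $\|f_\pm\|_\beta^2$ is at most $2\lambda\int|\kappa^{ft}(s)|(1+s^2)^\beta ds=o(1)$. Thus $\|f_\pm\|_\beta^2\le C-\epsilon+o(1)$.

The densities $p_\pm=f_\pm*g_0$ of the data satisfy $p_\pm\ge\eta\,\kappa*g_0/2\ge c(1+x^2)^{-1}$. Consequently,
$$\int\frac{(p_+-p_-)^2}{p_-}\le K\lambda^2\|Th\|^2=o(1/n).$$
So the total variation distance between the two laws of the sample tends to zero.

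Every estimator satisfies $\frac12\|\tilde f_n-f_+\|^2+\frac12\|\tilde f_n-f_-\|^2\ge\lambda^2\|h\|^2$. We integrate this against the minimum of the two joint densities and use (18), which gives

$$R_n\ge(1-o(1))\,\lambda^2\|h\|^2=(1+o(1))\,\frac{C-C_\beta(Q_n)-2\epsilon}{2\pi\,t_n^{2\beta}}.\tag{19}$$

If $I_n(Q_n)\to\infty$, then $\omega_1\sim\omega\to\infty$ by Proposition 1. We take $t_n=\omega_1/\theta^2$, let $\theta\uparrow1$, and then let $\epsilon\downarrow0$.

Otherwise, $\omega_1$ is bounded along a subsequence, by Proposition 1(a). Along that subsequence, (19) holds for every sequence $t_n\to\infty$, however slow. This is incompatible with $R_n\to0$. ■

**Proof of Corollary 1:** By Theorems 1 and 2, only $\omega_n$ has to be computed.

(a) Here $I_n=L/S_n\to\infty$. Proposition 1(a) gives $\omega\ln(2\omega/\nu)\ge I_n$. Lemma 3(b), with a point mass at $S_n$, gives $\omega\le\Omega$, where $\Omega\ln\{\Omega/(e\nu)\}=I_n$. Hence $\omega\sim I_n/\ln I_n$.

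For the remaining cases, fix $\theta\in(0,1)$. Integration by parts shows that

$$\int_0^x\ell(x/s)\,d(s^\alpha)=\gamma_\alpha x^\alpha.\tag{20}$$

The inequality required in Lemma 3(a) holds as soon as $\int\ell(x/s)d\sigma(s)\le Q(x)$ for all $x\ge0$ and $m\ln(2\Omega/\nu)\le L$.

(b) Define $a_n$ by $da_n^\alpha/\gamma_\alpha=m_n$. Let $\sigma$ be $\theta d/\gamma_\alpha$ times the measure $d(s^\alpha)$ on $[s_0,a_n]$. Here $s_0$ is so large that $Q(x)\ge\theta dx^\alpha$ for $x\ge s_0$. Then

$$m\sim\theta m_n,\qquad\Omega\sim\theta\,\frac\alpha{\alpha-1}\,\frac{m_n}{a_n},\qquad m\ln(2\Omega/\nu)\sim\theta L .$$

By (20), Lemma 3(a) gives $\omega\ge\Omega$ for large $n$.

Conversely, let $\sigma$ be $d/(\theta\gamma_\alpha)$ times $d(s^\alpha)$ on $(0,a_n]$, plus a large fixed point mass at $r/2$. Then $\int\ell(x/s)d\sigma(s)\ge Q(x)$ for $x<a_n$, and $m\ln\{m/(e\nu a_n)\}\sim L/\theta$. Lemma 3(b) gives
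$$\omega\le(1+o(1))\,\theta^{-1}\frac{\alpha}{\alpha-1}\,\frac{m_n}{a_n}.$$
Letting $\theta\uparrow1$ proves (b).

(c), (d) We have $I_n\sim d\ln L$ in case (c) and $I_n\sim d\ln\ln L$ in case (d). So Proposition 1(a) gives the upper bounds.

For the lower bounds, let $s_0$ be large and fixed. In case (c), let $\sigma$ have density $2\theta d/\pi$ on $[s_0,L/\ln L]$. In case (d), let it have density $2\theta d/(\pi\ln s)$ on $[s_0,L]$. The condition $\int\ell(x/s)d\sigma(s)\le Q(x)$ follows from (20) in case (c), and from $\int_2^x\ell(x/s)(\ln s)^{-1}ds\sim\pi x/(2\ln x)$ in case (d). In both cases, $m=O(L/\ln L)$ and $\Omega\sim(2\theta/\pi)I_n$, so $m\ln(2\Omega/\nu)=o(L)$. We apply Lemma 3(a) and let $\theta\uparrow1$. ■
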